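\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Tractability for Submodular\\
Piecewise Linear Homogeneous Valued Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodirsky, Mamino, and Viola proved that every fixed finite language of
submodular piecewise linear homogeneous cost functions over the rationals has
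a polynomial-time solvable valued constraint satisfaction problem. Both of
their proofs reach a finite domain by way of a non-Archimedean field. We give
a short proof that stays within the rationals. We enclose a solution in a
polytope on which the cost is linear and whose vertices take their
coordinates from an explicit set of polynomial size. One linear program then
decides the instance. Strict inequalities, discontinuities, and infinite
costs are all allowed, and the proof assumes only textbook facts about linear
programming.
\end{abstract}

\section{Introduction}

A \emph{valued constraint satisfaction problem (VCSP)} asks whether a given
sum of cost functions, drawn from a fixed language, takes a finite value not
exceeding a given threshold. When the variables range over a finite ordered
set, submodular cost functions are the standard example of a tractable
language~\cite{CCJK}. Bodirsky, Mamino, and Viola~\cite{BMV18} extended this
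to finite languages over~$\Q$ whose cost functions are submodular and
\emph{piecewise linear homogeneous (PLH)}, that is, definable from the order,
the constant~$1$, and multiplication by rational scalars. The main difficulty
is that the pieces of such a function need be neither closed nor bounded.

\begin{example}\label{ex:open}
The cost function
\[
f(x,y):=\begin{cases} y & \text{if } 1<x \text{ and } 2x<y,\\
+\infty & \text{otherwise}\end{cases}
\]
is submodular and PLH. It takes a value at most $u$ exactly when $u>2$, and
no finite subset of $\Q$ provides witnesses for all these thresholds.
\end{example}

The proof in~\cite{BMV18} uses \emph{sampling}, a method of Bodirsky,
Macpherson, and Thapper~\cite{BMT} that replaces the infinite domain by a
small finite one. The sample consists of formal Laurent series. A
completeness theorem relates it to~$\Q$, and the submodular minimisation
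algorithm of Iwata and Orlin~\cite{IO} is carried over to ordered rings so
that it can run on the sample. The later proof by the same
authors~\cite{BMV22} keeps this sample, converts it to a rational-valued one,
and applies the basic linear programming relaxation, which it analyses
through fractional polymorphisms. That proof also covers some non-submodular
languages. Viola and \v{Z}ivn\'y~\cite{VZ} treat a stronger relaxation and
rely on the same sampling result.

This paper gives a direct proof of the main theorem of~\cite{BMV18}
(Theorem~\ref{thm:tract} below). We keep the plan of~\cite{BMV22}: sample,
then solve a linear program. From~\cite{BMV18} we also keep the idea of
building the sample from products of a bounded number of generators, with
perturbations that are relative rather than absolute. The new step is to put
the perturbation into the coefficients \emph{before} optimising. For
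positive~$y$, we tighten a condition $x>cy$ to $x\ge(c+1/N)y$, where $N$ is
an explicit integer. This is a closed condition of the same shape, so the
sample can be read off from the vertices of a polytope. No infinitesimals,
transfer principles, fractional polymorphisms, or separate feasibility
algorithm are needed.

Sections~\ref{sect:vcsp} and~\ref{sect:cost} contain the definitions and a
normal form. The sample is constructed in Section~\ref{sect:sample}, and the
theorem follows in Section~\ref{sect:tract}. For completeness we also derive
its two companion results from~\cite{BMV18}, on max-closed constraints
(Corollary~\ref{cor:max}) and on maximal tractability
(Section~\ref{sect:maximal}). The main proof uses neither of them.

\section{Valued Constraint Satisfaction Problems}\label{sect:vcsp}

A \emph{cost function} is a map $f\colon\Q^k\to\Q\cup\{+\infty\}$, and a
\emph{language} is a set of cost functions. A finite language $\Gamma$ is
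always regarded as fixed, and rational numbers are written in binary.

\begin{definition}
An \emph{instance} of $\vcsp(\Gamma)$ has variables $x_1,\dots,x_n$, a
threshold $u\in\Q\cup\{+\infty\}$, and an objective function
\[
F(x)=\sum_{t=1}^m f_t(x^t),\qquad x^t:=(x_{v(t,1)},\dots,x_{v(t,k_t)}),
\]
where $f_t\in\Gamma$ has arity $k_t$ and $v(t,i)\in\{1,\dots,n\}$. A
\emph{solution} is a point $x\in\Q^n$ with $F(x)<+\infty$ and $F(x)\le u$.
The question is whether a solution exists. We assume $m,n\ge1$.
\end{definition}

We use three facts about polyhedra in $\Q^d$; see
\cite[Chapters 8 and 13]{Schrijver}.
\begin{itemize}
\item A non-empty polyhedron containing no line has a vertex. A vertex is the
unique solution of $d$ of the defining constraints taken as equations, and it
is not the midpoint of two distinct points of the polyhedron.
\item On a non-empty bounded polyhedron, an affine function attains its
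minimum at a vertex.
\item A linear program can be tested for feasibility, and its optimum
computed, in polynomial time.
\end{itemize}

\section{Cost Functions over the Rationals}\label{sect:cost}

We write $a\wedge b$ and $a\vee b$ for the componentwise minimum and maximum
of two tuples.

\begin{definition}
A cost function $f$ is \emph{submodular} if
$f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$ for all $a,b$. It is \emph{PLH} if its
graph $\{(x,f(x))\mid f(x)<+\infty\}$ has a first-order definition in
$\mathfrak L:=(\Q;<,1,(c\cdot)_{c\in\Q})$. A language is submodular, or PLH,
if all its members are.
\end{definition}

We give every point $x\in\Q^n$ an extra coordinate $x_0:=1$, so that each
term of $\mathfrak L$ has the form $cx_j$ with $0\le j\le n$. For a finite
set $C\subset\Q$, two points $x,y\in\Q^n$ lie in the same \emph{$C$-cell} if
\[
\sgn(x_i-cx_j)=\sgn(y_i-cy_j)\qquad
\text{for all } 0\le i,j\le n \text{ and } c\in C.
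\]
The next lemma unwinds the definition of PLH. As in~\cite{BMV18}, this is
done by Fourier--Motzkin elimination.

\begin{lemma}\label{lem:cells}
For every finite PLH language $\Gamma$ there is a finite set $C\subset\Q$
with $0,1\in C$ such that, on each $C$-cell, each $f\in\Gamma$ is identically
$+\infty$ or equals a single term $cx_j$ with $c\in C$.
\end{lemma}

\begin{proof}
We first show that $\mathfrak L$ eliminates quantifiers. A negated atom is a
disjunction of atoms, so it is enough to remove $\exists z$ from a
conjunction of atoms. An atom involving $z$ either has a constant truth value
or can be solved for $z$, giving $z<s$, $z=s$, or $s<z$ for a term $s$
without~$z$. If an equation $z=s$ occurs, substitute $s$ for $z$. Otherwise
replace the bounds on $z$ by the condition that each lower bound is less than
each upper bound.

Hence the graph of $f\in\Gamma$ has a quantifier-free definition
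$\varphi(x,z)$, and we may solve its atoms for $z$ as above. A finite value
$z=f(x)$ must equal one of the terms $s(x)$ that $\varphi$ compares with $z$,
since otherwise $\varphi$ would remain true after a small change of~$z$.
Moreover, $f(x)=s(x)$ is equivalent to $\varphi(x,s(x))$.

Put into $C$ the numbers $0$ and $1$ and, for every $f\in\Gamma$, the
coefficients of these terms $s$, together with $\beta/\alpha$ for every atom
$\alpha x_i<\beta x_j$ or $\alpha x_i=\beta x_j$ with $\alpha\ne0$ in the
formulas $\varphi(x,s(x))$. The truth value of an atom is determined by the
sign of $x_i-(\beta/\alpha)x_j$, or by the sign of $x_j$ if $\alpha=0$. So on
a $C$-cell each equation $f(x)=s(x)$ holds everywhere or nowhere. If none of
them holds, then $f=+\infty$ on the cell.
\end{proof}

\section{Sampling PLH Valued Constraints}\label{sect:sample}

Submodularity plays no role in this section.

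\begin{theorem}\label{thm:sample}
Let $\Gamma$ be a finite PLH language. From an instance of $\vcsp(\Gamma)$
with $n$ variables and threshold $u\in\Q$, one can compute in polynomial time
a finite set $D\subset\Q$ such that, if the instance has a solution, it has
one in $D^n$.
\end{theorem}

Fix $C$ as in Lemma~\ref{lem:cells}; a \emph{cell} now means a $C$-cell. If
$x$ and $y$ share a cell, then so do $x^t$ and $y^t$. Therefore, on the cell
of a solution, $F$ agrees with a linear form $\ell(x_0,\dots,x_n)$ that is a
sum of $m$ terms $cx_j$ with $c\in C$.

Let $q$ be the least common denominator of $C\cup\{u\}$, let
$K:=\max_{c\in C}|c|\ge1$, and put
\begin{gather*}
B:=q\bigl((m+2)K+|u|\bigr),\qquad N:=qB^{n+1},\\
R:=\{c,\ c-1/N,\ c+1/N\mid c\in C\}\cup\{-N,N\}.
\end{gather*}
The \emph{sample} $D$ consists of $0$ and all products of at most $n$ factors
$r^{\pm1}$ with $r\in R\setminus\{0\}$.

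We need two lemmas. The first is the usual size estimate from Cramer's rule
(compare \cite[Chapter 10]{Schrijver}).

\begin{lemma}\label{lem:margin}
If the instance has a solution, then it has a solution $x\in[-N,N]^n$ such
that, for all $0\le i,j\le n$ and $c\in C$,
\begin{equation}\label{eq:margin}
x_i=cx_j\qquad\text{or}\qquad |x_i-cx_j|\ge |x_j|/N .
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ be a solution, with $F=\ell$ on its cell. In $n+1$ free variables
$z_0,\dots,z_n$, consider the linear forms
\[
q(z_i-cz_j)\quad(0\le i,j\le n,\ c\in C)
\qquad\text{and}\qquad q(\ell(z)-uz_0).
\]
Each has integer coefficients whose absolute values sum to at most $B-1$. For
each of these forms $\lambda$, impose $\lambda(z)\ge1$, $\lambda(z)=0$, or
$\lambda(z)\le-1$, according to its sign at $(1,a_1,\dots,a_n)$. The
resulting polyhedron contains a large multiple of that point. It contains no
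line, because all $qz_i$ are among the forms. So it has a vertex $z$.

By Cramer's rule, $z_i=\Delta_i/\Delta$, where $\Delta_i$ and $\Delta$ are
determinants of integer matrices whose $n+1$ rows have $1$-norm at most $B$.
A determinant is bounded in absolute value by the product of these norms.
Thus $w:=|\Delta|z$ is an integer vector with $|w_i|\le B^{n+1}=N/q$, at
which all the forms have the prescribed signs. In particular $w_0\ge1$. The
point $x:=w/w_0$ therefore lies in $[-N,N]^n$ and in the cell of $a$, and
$F(x)=\ell(x)\le u$. Finally, if $w_i\ne cw_j$, then
$|w_i-cw_j|\ge1/q\ge|w_j|/N$. Dividing by $w_0$ gives~\eqref{eq:margin}.
\end{proof}

The second lemma is the familiar description of the vertices of a system with
two variables per inequality. The same propagation along a graph is used
in~\cite{BMV18}.

\begin{lemma}\label{lem:vertex}
Let $P\subseteq\Q^n$ be defined by inequalities of the forms $y_i\le ry_j$
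and $y_i\ge ry_j$, where $r\in R$, $0\le i,j\le n$, and $y_0=1$. Then every
vertex of $P$ lies in $D^n$.
\end{lemma}

\begin{proof}
Given a vertex $y$, form an undirected graph on $\{0,\dots,n\}$ by joining
$i$ and $j$ whenever $y_i=ry_j$ for some $r\in R\setminus\{0\}$. If $i$ is
connected to $0$, then a path with at most $n$ edges shows that $y_i\in D$.

Let $S$ be the set of the remaining indices, and multiply all $y_i$ with
$i\in S$ by $1+\delta$. This preserves every equation $y_i=ry_j$ with
$r\in R$: if $r\ne0$, then both or neither of $i,j$ lie in $S$, and if $r=0$,
the equation says $y_i=0$. For small $|\delta|$ it also preserves the
defining inequalities that are strict at $y$. So $\delta$ and $-\delta$ give
points of $P$ with midpoint $y$. These must coincide, and hence $y_i=0\in D$
for all $i\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
A product is determined by how often each factor occurs, so
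$|D|\le1+(n+1)^{2|R|}$. Here $|R|\le3|C|+2$, a bound depending only
on~$\Gamma$. Each element of $D$ has $O(n\log N)$ bits, and $\log N$ is
polynomial in the size of the instance. Thus $D$ can be listed in polynomial
time.

Suppose that there is a solution, and take $x$ from Lemma~\ref{lem:margin}.
Define $P$ by \emph{all} the inequalities $y_i\le ry_j$ and $y_i\ge ry_j$,
with $r\in R$ and $0\le i,j\le n$, that are true at $y=x$. Then
$x\in P\subseteq[-N,N]^n$.

We claim that every $y\in P$ lies in the cell of $x$. An equation $x_i=cx_j$
with $c\in C$ is a pair of inequalities, so it passes to $y$. In particular,
zero coordinates remain zero. If $x_i\ne0$, then \eqref{eq:margin} with $j=0$
and $c=0$ gives $x_i\ge1/N$ or $x_i\le-1/N$, and this passes to $y$ as well.
Hence $\sgn y_i=\sgn x_i$ for all $i$, which also settles the sign of
$y_i-cy_j$ when $x_j=0$. Now let $\sigma:=\sgn x_j\ne0$ and suppose that
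$x_i>cx_j$. By \eqref{eq:margin} we have $x_i\ge(c+\sigma/N)x_j$. The same
inequality holds for $y$, so
\[
y_i-cy_j\ \ge\ \sigma y_j/N\ >\ 0 .
\]
The case $x_i<cx_j$ is symmetric, using $c-\sigma/N$. This proves the claim.

It follows that $F$ is finite and affine on $P$. So some vertex $y$ of $P$
satisfies $F(y)\le F(x)\le u$, and $y\in D^n$ by Lemma~\ref{lem:vertex}.
\end{proof}

\section{Tractability of Submodular PLH Languages}\label{sect:tract}

We can now prove the main theorem.

\begin{theorem}[Bodirsky--Mamino--Viola \cite{BMV18}, Theorem 5.1]
\label{thm:tract}
For every finite language $\Gamma$ of submodular PLH cost functions,
$\vcsp(\Gamma)$ can be decided in polynomial time.
\end{theorem}

Given an instance and a finite non-empty set $D\subset\Q$, the \emph{basic
linear program} has as unknowns a probability distribution $p_v$ on $D$ for
each $v\in\{1,\dots,n\}$, and a probability distribution $\mu_t$ on
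$\{a\in D^{k_t}\mid f_t(a)<+\infty\}$ for each $t\in\{1,\dots,m\}$. It
minimises $\sum_{t}\sum_a\mu_t(a)f_t(a)$ subject to
\begin{equation}\label{eq:marginal}
\sum_{a:\,a_i=d}\mu_t(a)=p_{v(t,i)}(d)\qquad
\text{for all $t$, all $1\le i\le k_t$, and all $d\in D$.}
\end{equation}
Its optimum is $+\infty$ if it is infeasible.

This program is known to be exact for submodular functions; see~\cite{KTZ},
and~\cite{Cooper,Werner} for earlier forms of the result. We include a direct
proof, which combines standard uncrossing with the choice of largest values
used for max-closed constraints~\cite{JC}.

\begin{lemma}\label{lem:lp}
If all $f_t$ are submodular, then the optimum of the basic linear program
equals $\min_{x\in D^n}F(x)$.
\end{lemma}

\begin{proof}
Every $x\in D^n$ with $F(x)<+\infty$ gives a feasible point $e_x$ of cost
$F(x)$, consisting of the point masses at the $x_v$ and the $x^t$. So the
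optimum is at most the minimum. For the converse we may assume that the
program is feasible. Choose an optimal point $\omega=(p,\mu)$ with as many
non-zero entries as possible.

The support of each $\mu_t$ is closed under $\vee$. Indeed, suppose that it
contains $a$ and $b$ but not $a\vee b$. By submodularity, $f_t$ is finite at
$a\wedge b$ and $a\vee b$. Take $0<\delta<\min(\mu_t(a),\mu_t(b))$, subtract
$\delta$ from $\mu_t(a)$ and $\mu_t(b)$, and add $\delta$ to
$\mu_t(a\wedge b)$ and $\mu_t(a\vee b)$. This preserves \eqref{eq:marginal},
because in each coordinate the two new tuples have the same pair of entries
as the two old ones. By submodularity the cost does not increase. But the
support grows, a contradiction.

Let $x_v:=\max\supp p_v$. By \eqref{eq:marginal}, the tuple $x^t$ is the
componentwise maximum of $\supp\mu_t$, so it belongs to $\supp\mu_t$. Hence
$F(x)<+\infty$ and $\supp e_x\subseteq\supp\omega$. It follows that
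$\omega+\delta(\omega-e_x)$ is feasible for small $\delta>0$. If $F(x)$
exceeded the optimum, this point would cost less than $\omega$. So $F(x)$ is
at most the optimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tract}]
If $u=+\infty$, replace $u$ and all finite values of the cost functions
by~$0$. This gives an equivalent instance over another fixed finite
submodular PLH language. We may therefore assume that $u\in\Q$.

Compute $D$ by Theorem~\ref{thm:sample}, and accept exactly when the basic
linear program over $D$ has optimum at most $u$. This is correct by
Theorem~\ref{thm:sample} and Lemma~\ref{lem:lp}. If $k$ is the largest arity
in $\Gamma$, the program has at most $n|D|+m|D|^k$ unknowns. By
Lemma~\ref{lem:cells}, each coefficient $f_t(a)$ is obtained by a constant
number of multiplications and comparisons. So the program can be written down
and solved in polynomial time.
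\end{proof}

The same algorithm gives Theorem~4.2 of~\cite{BMV18}.

\begin{corollary}\label{cor:max}
Fix finitely many relations that are first-order definable in $\mathfrak L$
and closed under $\vee$. Then satisfiability of conjunctions of constraints
using these relations can be decided in polynomial time.
\end{corollary}

\begin{proof}
Regard the relations as $\{0,+\infty\}$-valued cost functions and put $u=0$.
If the instance is satisfiable, the basic linear program over the sample is
feasible. Conversely, given any feasible point, put $x_v:=\max\supp p_v$.
Then $x^t$ is the componentwise maximum of $\supp\mu_t$, and so it lies in
the $t$-th relation.
\end{proof}

\subsection{Why does \texorpdfstring{$\Q$}{Q} suffice?}

The construction in~\cite{BMV18} approaches a piece of the objective function
from the outside. It finds a point in the closure of the piece and then moves
it back inside. The move must restore each strict inequality, keep each
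equation, and respect the threshold. This leads to infinitesimals of
different orders, to a case analysis of the atomic formulas, and to a
separate argument when no point of the piece costs less than the threshold.
The authors remark that a small rational could replace their infinitesimal,
but expect the resulting estimates to obscure the proof.

The polytope $P$ lies inside the cell, so its vertices need no correction. It
also contains a solution, so no cost is lost and there is no error term to
estimate. In exchange, our sample depends on $m$ and $u$, whereas that
of~\cite{BMV18} depends only on $\Gamma$ and $n$. This is harmless for
Theorem~\ref{thm:tract}, and Example~\ref{ex:open} shows that a finite sample
inside $\Q$ must in general depend on $u$.

\section{Maximal Tractability}\label{sect:maximal}

Bodirsky, Mamino, and Viola also show that no PLH function can be added to
the submodular ones without making some finite sublanguage NP-hard. They
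deduce this from a finite-domain theorem of Cohen, Cooper, Jeavons, and
Krokhin~\cite[Theorem 6.7]{CCJK}. A gadget in the style of~\cite{CCJK} gives
it directly.

\begin{theorem}
If a PLH cost function $f$ is not submodular, then $\vcsp(\Gamma\cup\{f\})$
is NP-hard for some finite submodular PLH language $\Gamma$.
\end{theorem}

\begin{proof}
Choose $a,b$ with $f(a)+f(b)<f(a\wedge b)+f(a\vee b)$. Then $f(a)$ and $f(b)$
are finite. Take variables $s,t\in\{0,1\}$, and tie the $i$-th argument of
$f$ to $s$ if $a_i>b_i$, and to $t$ otherwise, by the cost function that is
$0$ on
\[
\{(0,\min(a_i,b_i)),\ (1,\max(a_i,b_i))\}
\]
and $+\infty$ elsewhere. Minimising over the arguments of $f$ gives a
function $g(s,t)$ whose values at $(1,0)$, $(0,1)$, $(0,0)$, $(1,1)$ are
$f(a)$, $f(b)$, $f(a\wedge b)$, $f(a\vee b)$. For an integer $M>0$, the
function
\[
h(s,t):=\min_{s',t'\in\{0,1\}}\bigl(g(s',t')+M|s-s'|+M|t-t'|\bigr)
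\]
is finite on $\{0,1\}^2$, and it tends to $g$ as $M\to\infty$. Fix $M$ so
large that $\delta:=h(0,0)+h(1,1)-h(1,0)-h(0,1)$ is positive. Then
$h(s,t)=\alpha+\beta s+\gamma t+\delta st$ for some rationals
$\alpha,\beta,\gamma$, and adding two unary cost functions leaves
$\delta st$.

Given a graph $(V,E)$, we use one copy of this gadget per edge, with fresh
auxiliary variables, and one unary function per vertex to express
\[
\delta\Bigl(\sum_{vw\in E}s_vs_w-\sum_{v\in V}s_v\Bigr),
\qquad s\in\{0,1\}^V .
\]
If $s_v=s_w=1$ on an edge, resetting $s_v$ to $0$ does not increase this
value. So the minimum is $-\delta$ times the largest size of an independent
set, and we have a reduction from the NP-hard independent set
problem~\cite{Karp}.

Let $\Gamma$ consist of the finitely many auxiliary functions, each taken to
be $+\infty$ unless its Boolean arguments lie in $\{0,1\}$. They have finite
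graphs, so they are PLH. They are submodular, because each is finite only on
a chain or is $M|s-s'|$ on $\{0,1\}^2$.
\end{proof}

\section{Conclusion and Outlook}

For a fixed finite submodular PLH language, an instance is decided by one
explicit rational linear program. The sample is small because each of its
non-zero elements arises from $1$ by at most $n$ applications of a bounded
number of \emph{commuting} maps $y\mapsto r^{\pm1}y$. For general piecewise
linear cost functions this fails: as observed in~\cite{BMV18}, the relations
$y=x+1$ and $y=2x$, together with the constant $0$, already force samples of
exponential size. The question raised there, whether all finite submodular
piecewise linear languages are tractable, therefore needs a different method.

\end{document}
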